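# Letting Buyers Name Their Reserves: Bounded Regret in Contextual Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that sets personalized reserve prices in repeated contextual second-price auctions with $N$ strategic buyers. Valuations are noisy linear functions of a $d$-dimensional context, and buyers discount the future by a factor $\gamma$. Write $\tau=1/(1-\gamma)$. For a known noise distribution, Golrezaei, Javanmard and Mirrokni obtained a $T$-period regret of $O(Nd\log(Td)\log T+Nd\,\tau^2\log^2T)$. We give a policy whose regret is $O(\tau\log(2N\tau)+1/\gamma)$, with no dependence on $T$ or $d$. The policy knows neither the noise distribution nor $\gamma$. It lets each buyer choose his own reserve rule, and a small coupon makes the firm's favorite rule nearly optimal for him. For a single buyer, the factor $\log\tau$ is exactly the cost of not knowing $\gamma$. A second policy needs much less from the buyers and, for known smooth noise, has regret $O(d\log T+\tau\log(2N\tau))$.

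## 1. Introduction

An ad exchange sells a stream of differentiated impressions to the same few advertisers. Good reserve prices depend on how each advertiser values the features of an impression, and the exchange must find this out from parties who would rather pay less. The usual remedy is to make bids nearly truthful and then estimate preferences from them. But a buyer who can optimize against the firm's policy already holds the information being estimated. This suggests a question: must the firm pay the statistical cost of learning what her buyers know?

We answer it in the model of Golrezaei, Javanmard and Mirrokni (2020), henceforth GJM. A firm runs lazy second-price auctions, observes the bids, and competes with a clairvoyant who posts the optimal personalized reserves. The main theorem of GJM assumes a known log-concave noise distribution and bounds the regret of their CORP policy by

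$$O\Big(Nd\Big(\log(Td)\log T+\frac{\log^2T}{\log^2(1/\gamma)}\Big)\Big).\tag{1}$$

For noise of unknown scale they obtain $\widetilde O(\sqrt T)$. They also expect lower bounds for truthful buyers, such as $\Omega(d\log T)$, to persist when buyers are strategic. We show that they do not.

The reason is simple. A small percentage discount at price $y$ is worth, to the buyer, a fixed fraction of his expected spending at $y$. That spending is the firm's revenue. A buyer who may choose the price at which the discount applies therefore chooses the monopoly price. The firm can adopt his choice as a reserve once so much time has passed that he did not care when making it.

Our results are as follows.

- **CORN policy.** This policy implements the idea above through ordinary bids. For $\gamma\ge1/2$ its regret is $O(\tau\log(2N\tau))$ at every horizon, with an absolute constant. It knows neither $\gamma$ nor the noise distribution, so it improves both (1) and the $\widetilde O(\sqrt T)$ bound. If $\gamma$ is known, the regret is $O(\tau\log 2N)$.
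- **CORD policy.** This policy assumes only that no buyer does worse than he would by bidding truthfully. For known smooth noise its regret is $O(d\log T+\tau\log(2N\tau))$. Compared with (1), the learning term loses a factor $N\log(Td)$, and the strategic term is free of $T$ and $d$.
- **Lower bounds.** For one buyer, both rates of CORN are optimal. The term $d\log T$ in the bound for CORD is also optimal. In particular, the firm can do strictly better against a utility-maximizing buyer than against a truthful one.

With several buyers, we assume that rivals do not retaliate immediately against a change in one buyer's bids. The analysis of GJM relies on a property of this kind as well; see Section 3.3.

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 present the two policies, and Section 6 concludes. Appendix A contains the lower bounds and Appendix B discusses the scope of the results. The remaining appendices contain the proofs.

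## 2. Related Work

*Contextual pricing with non-strategic buyers.* With known noise and purchase feedback, Xu and Wang (2021) obtain $O(d\log T)$ regret without an eigenvalue condition on the contexts. CORD attains this rate in auctions with any number of strategic bidders, using their bids.

*Pricing with strategic buyers and random valuations.* Amin et al. (2013) introduced the discounting buyer and proved an $\Omega(\tau)$ lower bound. Golrezaei, Jaillet and Liang (2019) use bids to obtain $\widetilde O(d\sqrt T)$ regret for buyers with a common preference vector. Their noise is nonparametric and need not be log-concave. Haghtalab et al. (2022) reduce learning against discounting agents to robust learning with delays, and obtain $\widetilde O(\sqrt T+\tau)$ for demand learning. Huh and Kandasamy (2025) study online contextual pricing under worst-case strategic behavior. To our knowledge, (1) has remained the best bound for the model of GJM.

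We take random isolation of a buyer and doubling episodes from GJM, and the delay argument from this line of work as a whole. Eliciting a value with a random price goes back to Becker et al. (1964).

*Fixed valuations.* When each buyer has a single fixed value, Drutsa (2020) obtains $O(\log\log T)$ regret in second-price auctions. The result closest to ours is that of Zuo (2026). He attains the optimal regret $O(\tau)$ with menus, for one buyer with a fixed value and a known discount factor. We go beyond it in two directions.

- Our valuations are noisy and contextual, and there are several buyers. Even exact observation of the values then leaves $\Omega(d\log T)$ regret (Theorem 4), so eliciting values cannot give a bounded regret.
- We do not need to know $\gamma$, and we determine the cost of not knowing it.

*Eliciting what buyers know.* Caillaud and Robert (2005) and Azar et al. (2012) design one-shot auctions in which buyers inform the seller about one another. Tang et al. (2026) use a scoring rule and one private sample to price for a buyer who knows his distribution. Dai et al. (2025) obtain horizon-independent welfare regret without money, using audits and letting agents flag biased estimates. In CORN each buyer reports on himself, and the firm has no samples, audits or side payments.

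Our coupon is an application of Roy's identity. The use of trailing digits of bids as messages is familiar from spectrum auctions (Cramton and Schwartz 2000).

## 3. Model

We write $a_+=\max\{a,0\}$ and $a\vee b=\max\{a,b\}$, and $\mathbb I(\cdot)$ for an indicator.

In each period $t\ge1$ the firm has one item, described by a context $x_t$. Contexts are drawn independently from an unknown distribution $\mathcal D$ on the unit ball $\mathcal X\subset\mathbb R^d$. Buyer $i\in\{1,\dots,N\}$ values the item at

$$v_{it}=\langle x_t,\beta_i\rangle+z_{it}.$$

The vectors $\beta_i$ are unknown to the firm. The noise terms are i.i.d. and independent of the contexts, with mean zero, distribution $F$ and density $f$. As in the proofs of GJM, valuations and bids are nonnegative and bounded. We choose units so that they lie in $[0,1]$ and $\|\beta_i\|\le1$.

**Assumption 1 (Log-concavity).** The function $\bar F=1-F$ is log-concave.

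GJM also require that $F$ be log-concave and that $\mathbb E[x_tx_t^{\mathsf T}]$ be positive definite. We need neither condition.

### 3.1. Auctions with Personalized Reserves

The firm commits to a policy that the buyers know. In period $t$ she uses $x_t$, the earlier contexts and bids, and fresh random draws to choose one of two formats. Both are used by CORP.

- *Lazy second-price auction.* Buyer $i$ has a reserve $r_{it}\ge0$. The highest bidder, with ties broken at random, wins if he meets his reserve. He pays the larger of his reserve and the second highest bid.
- *Isolation.* One buyer is offered the item at a nonnegative price, and he buys it if his bid is at least that price.

Buyer $i$ submits his bid $b_{it}$ after seeing $x_t$ and $v_{it}$, but before seeing the firm's draws for that period.

In either format he faces a threshold $\theta_{it}\in[0,\infty]$ that does not depend on $b_{it}$. He wins above it, loses below it, and pays it if he wins. His utility $u_{it}\in[-1,1]$ therefore satisfies

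$$(v_{it}-\theta_{it})_+-|b_{it}-v_{it}|\ \le\ u_{it}\ \le\ (v_{it}-\theta_{it})_+ .\tag{2}$$

### 3.2. Benchmark and Regret

Let $J$ be the closed interval of those $u$ for which $u+z_{it}\in[0,1]$ almost surely. The following facts are standard, and we prove them in Appendix G.

**Lemma 1 (Monopoly Prices).** For $u\in J$, the function $y\mapsto y\bar F(y-u)$ on $[0,1]$ has a unique maximizer $g(u)\in(0,1)$. It is nondecreasing to the left of $g(u)$ and nonincreasing to the right. Moreover, $\bar F(g(u)-u)\ge1/e$, and $g$ is 1-Lipschitz.

We extend $g$ to $\mathbb R$ by projecting its argument onto $J$. For a context $x$, define

$$S_i(y)=\bar F(y-\langle x,\beta_i\rangle),\qquad R_i(y)=yS_i(y),\qquad r_i^\star=g(\langle x,\beta_i\rangle),\qquad \Delta_i(y)=R_i(r_i^\star)-R_i(y).$$

We display the dependence on $x$ when needed.

The benchmark is that of GJM: the lazy auction with the optimal reserves $r_i^\star(x_t)$ and truthful bids. The regret $\mathrm{Reg}(T)$ is its expected revenue over $T$ periods minus that of the firm. The firm does not know $T$.

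### 3.3. Strategic Buyers

Fix $\gamma\in(0,1)$ and $\tau=1/(1-\gamma)$. Let

$$U_{it}=\sum_{s\ge t}\gamma^{s-t}\,\mathbb E[u_{is}].$$

Buyers are *utility-maximizing* if no buyer $i$ can raise any $U_{it}$ by changing his strategy from period $t$ on. This is the behavioral model of GJM. Expectations are taken under the true instance, so a strategy may depend on $\beta_i$ and $F$.

Buyers are *weakly rational* if no buyer $i$ can raise any $U_{it}$ by bidding truthfully from period $t$ on. Utility-maximizing buyers and truthful buyers are both weakly rational.

Repeated auctions can sustain collusion (Skrzypacz and Hopenhayn 2004). GJM set this aside implicitly: when they bound the number of lies, they take it that untruthful bids can pay off only in later episodes. We state our version explicitly.

**Assumption 2 (No Immediate Retaliation).** If one buyer changes his strategy from period $t$ on, the bids of the others are unchanged in periods $t,\dots,t+D_t-1$, where
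$$D_t=\min\{t,\lceil7\tau\log(Nt^2)\rceil\}.$$

Later reactions are unrestricted. The assumption is vacuous for $N=1$. It holds for arbitrary strategies if the firm reports the outcome of each period $s$ only after period $2s$. Under that reporting rule, our upper bounds apply to every Nash equilibrium.

## 4. CORN: Contextual Robust Pricing by Nomination

CORN has one parameter, an integer $L\ge1$ that serves as a unit of time. For $k\ge0$, let

$$\ell_k=2^kL,\qquad E_k=\{\ell_k,\dots,2\ell_k-1\},\qquad \delta_k=\frac{4^{-k}}N,\qquad h_k=\delta_k^2,\qquad \epsilon_k=\delta_kh_k^3=\delta_k^7 .$$

For each episode $E_k$ the firm publishes a catalog of pricing rules. By the Arzelà–Ascoli theorem, there is a finite set of continuous functions $\phi:\mathcal X\to[0,1]$ that approximates every 1-Lipschitz function $\mathcal X\to[0,1]$ uniformly within $h_k$. The catalog consists of the corresponding rules $(\phi-2h_k)_+$, numbered $0,\dots,M_k-1$.

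> **CORN policy.** Use zero reserves before period $L$. In episode $k=0,1,\dots$, proceed as follows.
>
> *Nomination.* Suppose the bid of buyer $i$ in period $\ell_k$ equals $\epsilon_k(n+j/M_k)$ for integers $0\le n<1/\epsilon_k$ and $0\le j<M_k$. Then let $\rho_{ik}$ be rule $j$ of the catalog. For any other bid, let $\rho_{ik}\equiv0$. The bid also counts as an ordinary bid in that period.
>
> *Isolation.* In each period $t\in E_k$, with probability $4^{-k}$, isolate a uniformly random buyer $i$ at a price $P$ uniform on $[0,1]$.
>
> *Coupon.* In such a period, let $y=\rho_{ik}(x_t)$. If $t>\ell_k$ and $P\in[y,y+h_k]$, then with probability $y$ lower the price to $y$.
>
> *Auction.* In all other periods, run the lazy auction with reserves $r_{it}=(\rho_{i,k-1}(x_t)-\delta_k)_+$.

Three features of the policy drive the analysis.

- *Nominating is cheap.* Since $1/\epsilon_k$ is an integer, any rule can be nominated by a bid within $\epsilon_k$ of the buyer's value.
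- *The coupon pays at once.* It is valid from the next period. Its expected value to an isolated buyer is about $\frac12h_k^2R_i(y)$, which is proportional to the firm's revenue at price $y$.
- *The reserve comes late.* A nomination becomes a reserve only $\ell_k$ periods later.

The coupon shrinks polynomially in $\ell_k$, whereas the buyer's stake in the later reserve shrinks exponentially. After a short time, the coupon determines his choice.

### 4.1. Regret Bound of CORN

**Theorem 1 (Bounded Regret).** Suppose that Assumptions 1 and 2 hold and that buyers are utility-maximizing. For all $T$, $d$, $\mathcal D$, $F$ and $\beta_1,\dots,\beta_N$, the regret of CORN satisfies

$$\mathrm{Reg}(T)\ \le\ \frac{30L}{\gamma}+112\,\tau\log\Big(1+\frac{28N\tau}{L}\Big).$$

In particular, for $\gamma\ge1/2$, the choice $L=1$ gives $O(\tau\log(2N\tau))$ without knowledge of $\gamma$. The choice $L=\lceil\tau\rceil$ gives $O(\tau\log 2N)$.

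The proof is in Appendix C. We give up the revenue of the early episodes, which are too short to outlast the buyers' patience. In each later episode we compare a buyer's strategy with two alternatives. Comparison with truthful bidding shows that his bids are accurate (Proposition 1). Comparison with nominating a near-monopoly rule shows that his nomination is nearly optimal for the firm (Proposition 2). A stability bound for lazy auctions (Lemma 2) then shows that episode $k$ costs $O(2^{-k}L/\gamma)$, which is summable.

## 5. Knowledge Required of the Buyers

CORN relies on buyers who know their own demand and respond to very small rewards. Our second policy, Contextual Robust pricing with Delayed regression (CORD), requires only weak rationality. As in the main theorem of GJM, the firm now knows $F$.

**Assumption 3 (Smoothness).** The density is bounded by $\bar f$, and there is a constant $\kappa$ such that $\Delta_i(y)\le\kappa(y-r_i^\star)^2$ for all $i$, all $y\in[0,1]$ and $\mathcal D$-almost all $x$.

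GJM use this second-order property when they expand the revenue around the optimal reserve. It holds whenever $f$ is Lipschitz on $\mathbb R$, because $R_i'$ is then Lipschitz on $[0,1]$ and vanishes at $r_i^\star$.

> **CORD policy.** Use the episodes and isolation periods of CORN with $L=1$, without nominations or coupons. Let $\hat\beta_{ik}=0$ for $k\le1$. For $k\ge2$, let
> $$\hat\beta_{ik}=\Big(I+\sum_{s\in E_{k-2}}x_sx_s^{\mathsf T}\Big)^{-1}\sum_{s\in E_{k-2}}x_sb_{is}.$$
> In the auction periods of $E_k$, set $r_{it}=\big(g(\langle x_t,\hat\beta_{ik}\rangle)-\delta_k\big)_+$.

**Theorem 2 (Weakly Rational Buyers).** Suppose that Assumptions 1–3 hold and that buyers are weakly rational. The regret of CORD is

$$O\big((\kappa+\bar f^{\,2})\,d\log(2T)+\tau\log(2N\tau)\big),$$

with an absolute implied constant.

The proof is in Appendix D. Although $Nd$ parameters are estimated, the first term does not involve $N$. An error in a buyer's reserve matters only in proportion to the probability that he has the highest value, and these probabilities sum to one.

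## 6. Conclusion

Against utility-maximizing buyers, the cost of finding contextual reserves is governed by the buyers' patience. It does not grow with the horizon or the dimension, and it does not depend on whether the noise distribution is known. When buyers are only weakly rational, the statistical cost $d\log T$ returns, but it is paid once for all buyers. Our lower bounds concern a single buyer, and we leave open whether the term $\tau\log N$ is necessary.

## Appendix A. Regret Lower Bounds

In this appendix $N=1$, and the firm may know $F$ and $\mathcal D$.

### A.1. Dependence on the Discount Factor

The next result refines the imitation argument behind the $\Omega(\tau)$ bounds of Amin et al. (2013) and Zuo (2026).

Let $\gamma\ge1/2$ and $1\le K\le\tau/16$, and put $a=\sqrt{K/\tau}\le1/4$. Take $x_t\equiv1$ and noise uniform on $[-a^2/2,a^2/2]$. The *low* buyer has values in $[a,a+a^2]$, and the *high* buyer has values in $[1-a^2,1]$.

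**Theorem 3 (Cost of Unknown Patience).** Fix any policy. Suppose that against some weakly rational low buyer with discount factor $\gamma_0\le\gamma$,
$$(1-\gamma)\sum_{T\ge1}\gamma^{T-1}\mathrm{Reg}(T)\le K.\tag{3}$$
Consider a high buyer with discount factor $\gamma$ whose total utility is within 1 of optimal. Against him, for some $T$,
$$\mathrm{Reg}(T)\ge\frac\tau5\log\frac{\tau}{16K}-\tau .$$

*Proof.* Let $U_t$ be the continuation utility of the low buyer under his own discount factor $\gamma_0$. Truthful bidding earns at least zero, so $U_t\ge0$. Since $\mathbb E[u_t]=U_t-\gamma_0U_{t+1}$,
$$\sum_{t\ge1}\gamma^{t-1}\mathbb E[u_t]=U_1+(\gamma-\gamma_0)\sum_{t\ge2}\gamma^{t-2}U_t\ge0 .$$
Let $Q$ and $\Pi$ be his expected number of purchases and expected payments, both discounted by $\gamma$. The last display gives $\Pi\le(a+a^2)Q$.

The left side of (3) is the $\gamma$-discounted sum of the per-period regrets, and the benchmark earns at least $a$ per period. Hence $\Pi\ge a\tau-K=a(1-a)\tau$. It follows that $Q\ge(1-2a)\tau$.

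The high buyer can subtract a constant from his values and follow the low buyer's strategy. This earns him at least
$$(1-a^2)Q-\Pi\ge(1-a-2a^2)(1-2a)\tau\ge(1-3.5a)\tau .$$
Since $a\tau\ge4$, his actual utility is at least $(1-4a)\tau$. Discounted utility and discounted revenue sum to at most $\tau$, so the discounted revenue is at most $4a\tau$.

Let $T=1+\lfloor\log(\frac1{4a})/\log(\frac1\gamma)\rfloor$. Payments are nonnegative, so the undiscounted revenue through $T$ is at most $\gamma^{1-T}\cdot4a\tau\le\tau$. Because $\log(1/\gamma)\le2/\tau$, we have $T\ge\frac\tau4\log\frac\tau{16K}$. The benchmark earns at least $(1-a^2)T\ge\frac{15}{16}T$, which proves the claim. ∎

The theorem has three consequences for the worst-case value of $\sup_T\mathrm{Reg}(T)$ as $\gamma\to1$.

- Taking $\gamma_0=\gamma$ and $K=\tau/(16e^{10})$ recovers the bound $\Omega(\tau)$ for a firm that knows $\gamma$.
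- Suppose that a policy does not know $\gamma$ and guarantees $\mathrm{Reg}(T)\le CT^\alpha$ on all instances when the discount factor is $1/2$, for constants $C\ge1$ and $0\le\alpha<1$. By Jensen's inequality, (3) holds with $K=C\tau^\alpha$. Its regret at discount factor $\gamma$ is therefore $\Omega(\tau\log\tau)$.
- CORN with $L=\lceil K\rceil$ has regret $O(K)$ at discount factor $1/2$ and $O(\tau\log(\tau/K))$ at $\gamma$. It thus attains the whole trade-off up to constants.

### A.2. Dependence on the Horizon and the Dimension

GJM outline a van Trees argument for purchase feedback. The same method applies when the firm observes the values themselves.

**Theorem 4 (Truthful Buyers).** There are a noise distribution satisfying Assumptions 1 and 3 and a constant $c>0$ with the following property. For all $d\ge2$ and $T\ge1$, every policy has regret at least $c\,d\log(1+T/d^2)$ against a truthful buyer on some instance.

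*Proof.* Let $f(z)=4\cos^2(2\pi z)$ on $[-1/4,1/4]$. This density is log-concave and Lipschitz on $\mathbb R$, and its Fisher information is $16\pi^2$. Here $J=[1/4,3/4]$.

Let $\mu=f/\bar F$. The price $y=g(u)$ solves $y\mu(y-u)=1$. Since $\mu(-1/4)=0$ and $u\mu(0)=8u>1$, we have $y-u\in(-1/4,0)$. On this interval $\mu'=f'/\bar F+\mu^2>0$. Consequently
$$g'(u)=\frac{y\mu'}{\mu+y\mu'}>0,\qquad R''(y)=-\bar F\cdot(\mu+y\mu')<0 .$$
By compactness and uniqueness of the maximizer, there are $c_1,c_2>0$ such that $g'\ge c_1$ on $J$ and $\Delta(r)\ge c_2(r-g(u))^2$ for all $u\in J$ and $r\in[0,1]$. Prices above 1 are equivalent to the price 1. Projecting a price onto $g(J)$ and applying $g^{-1}$ therefore gives an estimate $\hat u$ with $\Delta(r)\ge c_2c_1^2(\hat u-u)^2$.

Let $m=d-1$, and let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis. Let $x_t=(\mathbf e_0+\mathbf e_j)/\sqrt2$ with $j$ uniform on $\{1,\dots,m\}$. Let $\beta=\sqrt2(\frac12,\xi_1,\dots,\xi_m)$, where the $\xi_j$ are independent with density $\sqrt m f(\sqrt m\,\xi)$. Then $\|\beta\|\le1$, and the mean value in direction $j$ is $\frac12+\xi_j\in J$.

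The van Trees inequality (Gill and Levit 1995) applies to absolutely continuous likelihoods and to absolutely continuous priors that vanish at the ends of their support. It says that any estimator based on $n$ independent observations has mean squared error at least $1/(nI+I_0)$. Here $I$ and $I_0$ are the Fisher informations of one observation and of the prior. In our case $I=16\pi^2$ and $I_0=16\pi^2m$.

Apply it in period $t$, conditionally on the contexts, the firm's draws and the observations in the other directions. The number $n$ of earlier observations in the current direction has mean $(t-1)/m$. By Jensen's inequality, the regret averaged over the prior is at least
$$\frac{c_2c_1^2}{16\pi^2}\sum_{t=1}^T\frac{m}{t-1+m^2}\ \ge\ \frac{c_2c_1^2}{16\pi^2}\,m\log\Big(1+\frac T{m^2}\Big).\qquad∎$$

## Appendix B. Discussion

*Approximate optimization.* The proofs of Theorems 1 and 2 need less than exact rationality. With $k_0$ and $n_k$ as in Appendix C, they use only the following condition.

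**(R)** For $k\ge k_0$ and $t\in E_k$, the deviations under consideration raise $U_{it}$ by at most $3\tau\epsilon_k$.

The results therefore do not depend on the existence of exact equilibria, which we do not address. Under CORD, truthful buyers satisfy the required condition trivially.

Under CORN, the following profile satisfies Assumption 2, and it satisfies (R) for all deviations. In period $\ell_k$, each buyer nominates a rule of greatest expected coupon value, using a bid within $\epsilon_k$ of his value. In all other periods he bids truthfully.

To check (R), consider a deviation from $t\in E_k$. In its first $n_k$ periods it cannot change the buyer's reserves, by property (P) of Appendix C, and it cannot raise his expected coupon value. These periods contain at most one nomination, so by (2) it gains at most $\epsilon_k$ there. It gains at most $2\tau\gamma^{n_k}\le2\tau\epsilon_k$ afterwards.

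*Precision of bids.* CORN needs one high-precision bid per buyer and episode, or equivalently a side message. If $F$ is known, the functions $\phi$ may be taken to be $g(\langle\cdot,\beta\rangle)$, with $\beta$ in an $h_k$-net of the unit ball. Then $M_k\le(3/h_k)^d$, and a nomination in period $t$ takes $O(d\log(2Nt))$ bits. For unknown $F$ the catalog is much larger, and we make no claim of computational efficiency.

*Nonlinear valuations.* The proof of Theorem 1 uses only three properties of the valuations. Given the context, they are independent and have densities. Their revenue curves are unimodal. Their monopoly prices are 1-Lipschitz in the context. The theorem holds for any model on $[0,1]$, i.i.d. over time, with these properties.

## Appendix C. Proof of Theorem 1

Let $n_k=\lceil\tau\log(1/\epsilon_k)\rceil$, and let $k_0$ be the least $k\ge1$ with $n_k\le\ell_k$. For $k\ge1$ we have $\epsilon_{k+1}\ge\epsilon_k^2$, so $n_k\le\ell_k$ for every $k\ge k_0$. Since $\gamma\le e^{-1/\tau}$, for these $k$ we have

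$$\gamma^{n_k}\le\epsilon_k,\qquad 9\tau\le n_k\le\ell_k,\qquad n_k\le D_t\ \text{ for all }t\in E_k.\tag{4}$$

The last inequality uses $t\ge\ell_k\ge2^k$.

To bound $k_0$, put $y=2^k$ and $a=\tau/L$. Using $\log w\le w$ with $w=y/(28a)$,
$$\frac{\tau\log(1/\epsilon_k)}L\le14a\log(Ny)\le14a\log(28Na)+\frac y2 .$$
Thus $n_k\le\ell_k$ as soon as $y\ge28a\log(28Na)$, and so

$$\ell_{k_0}\le2L+56\,\tau\log(1+28N\tau/L).\tag{5}$$

Both policies have the following property.

**(P)** Let $k\ge k_0$ and $t\in E_k$. If buyer $i$ changes his strategy from period $t$ on, then his thresholds in periods $t,\dots,t+n_k-1$ change only through his coupons.

Indeed, his rivals' bids in these periods are unchanged, by (4) and Assumption 2. The periods lie in $E_k\cup E_{k+1}$, and they reach $E_{k+1}$ only if $t>\ell_k$. His reserves in $E_k$ use only bids placed before period $\ell_k$. His reserves in $E_{k+1}$ use only bids placed no later than period $\ell_k$. This proves (P).

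The theorem follows from three results, proved in Appendices E–G.

**Proposition 1 (Accuracy of Bids).** Under CORN or CORD, weakly rational buyers satisfy, for every $i$ and $k\ge k_0$,
$$\sum_{t\in E_k}\mathbb E(b_{it}-v_{it})^2\le8\ell_kh_k^2 .$$

**Proposition 2 (Quality of Nominations).** Under CORN, utility-maximizing buyers satisfy, for every $i$ and $k\ge k_0$,
$$\mathbb E\,\Delta_i(\rho_{ik}(x);x)\le23h_k/\gamma,$$
where $x\sim\mathcal D$ is independent of $\rho_{ik}$.

**Lemma 2 (Loss in One Auction).** Fix a context, numbers $y_1,\dots,y_N\in[0,1]$ and $\delta>0$. Let the values $v_i$ follow the model, and let the bids $b_i\in[0,1]$ be arbitrary random variables. The expected revenue of the lazy auction with reserves $(y_i-\delta)_+$ falls short of the benchmark by at most
$$\Psi+2\delta+\delta^{-2}\sum_i\mathbb E(b_i-v_i)^2,$$
where $\Psi$ satisfies the following bounds.

(a) $\Psi\le2\sum_i\Delta_i(y_i)+2N\delta$.

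(b) Under Assumption 3, $\Psi\le C_F\sum_iw_i(y_i-r_i^\star)^2+2\bar fN\delta$. Here $C_F=2e\kappa+4e^2\bar f^{\,2}$, and $w_i$ is the probability that buyer $i$ has the highest value in this context.

Now fix $k\ge k_0+1\ge2$ and $t\in E_k$. The decision to isolate is independent of the values and bids, so isolation costs at most $4^{-k}$. Apply Lemma 2(a) conditionally on the past and on $x_t$, with $y_i=\rho_{i,k-1}(x_t)$ and $\delta=\delta_k$. By Proposition 2, the regret in period $t$ is at most
$$4^{-k}+\frac{46Nh_{k-1}}{\gamma}+2(N+1)\delta_k+\delta_k^{-2}\sum_i\mathbb E(b_{it}-v_{it})^2 .$$

For $k\ge2$ we have $Nh_{k-1}\le4^{-k}$ and $2(N+1)\delta_k\le4\cdot4^{-k}$. By Proposition 1, the last term sums over $E_k$ to at most $8N\ell_k\delta_k^2\le\ell_k4^{-k}$. Hence any initial part of $E_k$ contributes at most
$$(6+46/\gamma)\,\ell_k4^{-k}\le52L2^{-k}/\gamma .$$

The sum over $k\ge2$ is at most $26L/\gamma$. Fewer than $2\ell_{k_0}$ periods precede $E_{k_0+1}$, and each contributes at most 1. The theorem now follows from (5). ∎

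## Appendix D. Proof of Theorem 2

We use a standard exchangeability argument for ridge regression; see Mourtada and Rosasco (2022).

Fix $k\ge k_0+2$ and a period in $E_k$ with context $x$. Sums over $s$ below range over $E_{k-2}$. Put
$$n=\ell_{k-2},\qquad V=I+\sum_sx_sx_s^{\mathsf T},\qquad \lambda=x^{\mathsf T}V^{-1}x\le1,\qquad a_s=x^{\mathsf T}V^{-1}x_s .$$
Then $\sum_sa_s^2\le\lambda$, and
$$\langle x,\hat\beta_{ik}-\beta_i\rangle=-x^{\mathsf T}V^{-1}\beta_i+\sum_sa_sz_{is}+\sum_sa_s(b_{is}-v_{is}).$$

By Cauchy–Schwarz, the square of the first term is at most $\lambda$, and the square of the third is at most $\sum_s(b_{is}-v_{is})^2$. Given the contexts, the second term has second moment at most $\lambda$.

Let $y_i=g(\langle x,\hat\beta_{ik}\rangle)$. The weights $w_i$ depend only on $x$ and sum to one, and $g$ is 1-Lipschitz. Together with Proposition 1, this gives
$$\mathbb E\sum_iw_i(y_i-r_i^\star)^2\le6\,\mathbb E\lambda+24Nnh_{k-2}^2 .$$

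By the Sherman–Morrison formula,
$$\frac\lambda2\le\frac{\lambda}{1+\lambda}=x^{\mathsf T}(V+xx^{\mathsf T})^{-1}x .$$
The corresponding quantities for the $n+1$ exchangeable contexts sum to at most $d$, so $\mathbb E\lambda\le2d/(n+1)$. Also $Nn^2h_{k-2}^2=\delta_{k-2}^3\le1$. The weighted error is therefore at most $36d/n$.

Apply Lemma 2(b), and bound its other terms and the cost of isolation as in Appendix C. Since $\ell_k=4n$, episode $k$ contributes at most $144C_Fd+(4+2\bar f)2^{-k}$. At most $\log_2(2T)$ episodes begin by time $T$, and fewer than $4\ell_{k_0}$ periods precede $E_{k_0+2}$. Finally $\bar f\ge1$, because the support of $f$ has length at most one. The theorem follows from (5) with $L=1$. ∎

## Appendix E. Proof of Proposition 1

We first record what an isolated buyer earns. A coupon at $y=0$ is never honored, so the lemma also covers isolation without a coupon.

**Lemma 3 (Value of a Coupon).** Suppose buyer $i$ has value $v$ and is isolated with a coupon of width $h$ at $y\in[0,1-h]$. Take expectations over the price.

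(a) A truthful bid earns $v^2/2+c(v,y)$, where $0\le c(v,y)\le h^2/2$. Averaging over $v$ for a fixed context,
$$\tfrac12h^2\,yS_i(y+h)\le\mathbb E\,c(v,y)\le\tfrac12h^2R_i(y).$$

(b) A bid $b$ earns at most $v^2/2+h^2-(b-v)^2/4$.

Fix $i$ and $k\ge k_0$. Let $\sigma_s=\mathbb E(b_{is}-v_{is})^2$ for $s\in E_k$, and let $\sigma_s=0$ for later $s$. Put $G_t=\sum_{s\ge t}\gamma^{s-t}\sigma_s$.

Let buyer $i$ switch to truthful bidding from a period $t\in E_k$, and consider $s\in\{t,\dots,t+n_k-1\}$. When he is not the isolated buyer, his threshold is unchanged by (P), so by (2) the switch cannot hurt him. When he is isolated, he now earns at least $v_{is}^2/2$, while Lemma 3(b) bounds what he earned before.

He is isolated with probability $\delta_k$ in $E_k$ and $\delta_{k+1}$ in $E_{k+1}$. Since $\delta_{k+1}h_{k+1}^2\le\delta_kh_k^2$, his expected gain in period $s$ is at least $\delta_k(\sigma_s/4-h_k^2)$ in either episode.

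In any later period his gain is at least $-1$, and hence at least $\delta_k(\sigma_s/4-h_k^2)-2$. Summing with discounts and using (4) and (R),
$$\frac{\delta_k}4G_t-\tau\delta_kh_k^2-2\tau\epsilon_k\le3\tau\epsilon_k .$$
As $h_k\le1/16$, this gives $G_t\le4\tau h_k^2+20\tau h_k^3\le6\tau h_k^2$.

Finally, $\sigma_t=G_t-\gamma G_{t+1}$ and $G_{2\ell_k}=0$. Therefore
$$\sum_{t\in E_k}\sigma_t=G_{\ell_k}+(1-\gamma)\sum_{t=\ell_k+1}^{2\ell_k-1}G_t\le6h_k^2(\tau+\ell_k)\le8\ell_kh_k^2 .\qquad∎$$

## Appendix F. Proof of Proposition 2

Write $h=h_k$ and $\bar\Delta=\mathbb E\,\Delta_i(\rho_{ik}(x);x)$. We may assume $\bar\Delta>3h$.

By Lemma 1, $r_i^\star$ is 1-Lipschitz on $\mathcal X$. The catalog thus contains a rule $\rho^\circ$ with
$$r_i^\star-3h\le\rho^\circ\le(r_i^\star-h)_+ .$$
For almost every context, this rule satisfies
$$\rho^\circ S_i(\rho^\circ+h)\ge R_i(r_i^\star)-3h.\tag{6}$$
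Indeed, if $r_i^\star\ge h$ then $S_i(\rho^\circ+h)\ge S_i(r_i^\star)$. Otherwise the right side of (6) is negative.

Consider the following deviation. In period $t=\ell_k$, buyer $i$ nominates $\rho^\circ$ with a bid within $\epsilon_k$ of his value. Afterwards he bids truthfully. We bound his gain in three ranges of periods.

*Period $t$.* No coupon is valid, so his threshold is unchanged. By (2) he loses at most $\epsilon_k$.

*Periods $t+1,\dots,t+n_k-1$.* These lie in $E_k$. When he is not the isolated buyer, the deviation cannot hurt him, by (P) and (2). When he is isolated, his original strategy earns at most what a truthful bid would earn with the coupon $\rho_{ik}$. The current context and value are independent of $\rho_{ik}$. By Lemma 3(a) and (6), his expected gain in each of these periods is at least
$$\frac{\delta_kh^2}2\,\mathbb E\big[R_i(r_i^\star)-3h-R_i(\rho_{ik}(x))\big]=\frac{\delta_kh^2}2(\bar\Delta-3h).$$
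By (4), these periods have total discount weight $\gamma\tau(1-\gamma^{n_k-1})\ge\gamma\tau/2$.

*Later periods.* He loses at most 1 per period, so his discounted loss is at most $\tau\gamma^{n_k}\le\tau\epsilon_k$.

Condition (R) now gives
$$\frac{\gamma\tau\delta_kh^2}4(\bar\Delta-3h)\le\epsilon_k+\tau\epsilon_k+3\tau\epsilon_k\le5\tau\delta_kh^3 .$$
Hence $\bar\Delta\le3h+20h/\gamma\le23h/\gamma$. ∎

## Appendix G. Proofs of Technical Lemmas

### G.1. Proof of Lemma 1

The function $y\bar F(y-u)$ is continuous, vanishes at 0 and 1, and is positive for small $y>0$. Its logarithm $\psi(y,u)=\log y+\log\bar F(y-u)$ is strictly concave in $y$ where it is finite. This gives uniqueness and unimodality.

Let $q=\bar F(g(u)-u)$ and $0<\alpha<1$. Since $\bar F(-u)=1$, log-concavity gives $\bar F(\alpha g(u)-u)\ge q^\alpha$. Optimality of $g(u)$ then gives $\alpha q^\alpha\le q$, that is, $\log q\ge(\log\alpha)/(1-\alpha)$. Letting $\alpha\to1$ yields $q\ge1/e$.

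For the Lipschitz property, let $u'=u+s$ with $s>0$, and put $y=g(u)$ and $y'=g(u')$. If $y'<y$, concavity of $\log\bar F$ gives
$$\psi(y',u)+\psi(y,u')\ge\psi(y,u)+\psi(y',u').$$
If $y'>y+s$, concavity of the logarithm gives
$$\psi(y'-s,u)+\psi(y+s,u')\ge\psi(y,u)+\psi(y',u').$$
Each inequality contradicts uniqueness of the maximizers. Hence $y\le y'\le y+s$. ∎

### G.2. Proof of Lemma 2

Let $m_i=\max_{j\ne i}v_j$, with $m_1=0$ if $N=1$. It is independent of $v_i$. Define $\Psi=\sum_i(A_i+B_i)$, where
$$A_i=\mathbb E\big[R_i(m_i\vee r_i^\star)-R_i(m_i\vee y_i)\big],\qquad B_i=\mathbb E\big[v_i\,\mathbb I(v_i<y_i,\ m_i-2\delta\le v_i\le m_i)\big].$$

Let $Y$ be the revenue with truthful bids and reserves $y_i$. Then $\mathbb EY=\sum_i\mathbb ER_i(m_i\vee y_i)$, so the benchmark exceeds $\mathbb EY$ by $\sum_iA_i$.

We next compare the actual revenue with $Y$. By Markov's inequality, the event that some $|b_i-v_i|$ exceeds $\delta$ costs at most $\delta^{-2}\sum_i\mathbb E(b_i-v_i)^2$. Outside this event, let $i$ have the highest value and let $j$ be the selected highest bidder. We may assume $v_i\ge y_i$, since otherwise $Y=0$. Then $Y=m_i\vee y_i\le v_i$, and there are three cases.

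- If $j=i$, he meets his reserve and pays at least $Y-\delta$.
- If $j\ne i$ and $v_j\ge y_j$, buyer $j$ meets his reserve and pays at least $b_i\ge Y-\delta$.
- If $j\ne i$ and $v_j<y_j$, then $m_j=v_i$ and $m_j-2\delta\le v_j\le m_j$. The loss is at most $Y\le v_j+2\delta$.

The expected loss from these cases is at most $2\delta+\sum_jB_j$. It remains to bound $A_i$ and $B_i$.

The difference inside $A_i$ vanishes if $m_i\ge y_i\vee r_i^\star$. Otherwise $m_i\vee y_i$ lies between $y_i$ and $r_i^\star$, so $R_i(m_i\vee y_i)\ge R_i(y_i)$ by unimodality. Therefore
$$A_i\le\mathbb P(m_i<y_i\vee r_i^\star)\,\Delta_i(y_i).\tag{7}$$

*Part (a).* For $0\le p\le p'\le y_i$, integration by parts gives
$$\mathbb E[v_i\,\mathbb I(p\le v_i\le p')]=R_i(p)-R_i(p')+\int_p^{p'}S_i\ \le\ \Delta_i(y_i)+p'-p .$$
The inequality holds because $R_i(p)\le R_i(p')$ if $p'\le r_i^\star$, while $R_i(p')\ge R_i(y_i)$ otherwise. Conditioning on $m_i$ yields $B_i\le\Delta_i(y_i)+2\delta$. Together with (7), this proves (a).

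*Part (b).* Clearly $B_i\le2\bar f\delta$. Put $\eta=|y_i-r_i^\star|$ and $y=y_i\vee r_i^\star$.

If $\eta\le1/(2e\bar f)$, then $S_i(y)\ge1/(2e)$ by Lemma 1. Since $w_i\ge\mathbb P(m_i<y)S_i(y)$, inequality (7) gives $A_i\le2e\kappa w_i\eta^2$.

Otherwise, $A_i\le\mathbb ES_i(m_i)=w_i\le4e^2\bar f^{\,2}w_i\eta^2$. This proves (b). ∎

### G.3. Proof of Lemma 3

Without a coupon, a truthful bid earns $\int_0^v(v-P)\,dP=v^2/2$. The coupon adds
$$c(v,y)=y\int_y^{y+h}\big[(v-y)_+-(v-P)_+\big]\,dP=y\int_y^{y+h}\!\!\int_y^P\mathbb I(v\ge w)\,dw\,dP .$$
The region of integration has area $h^2/2$, and $S_i(y+h)\le S_i(w)\le S_i(y)$ on it. This proves (a).

By (2), a bid $b$ never beats the truthful bid. It loses $|P-v|$ whenever $P$ lies strictly between $b$ and $v$ and outside $[y,y+h]$. These prices lie on one side of $v$ and have measure at least $(|b-v|-h)_+$. The expected loss is therefore at least
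$$\tfrac12(|b-v|-h)_+^2\ge\tfrac14(b-v)^2-\tfrac12h^2 .$$
Combining this with $c(v,y)\le h^2/2$ proves (b). ∎
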